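\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand\ip[2]{\langle #1,#2\rangle}
\newcommand\eps{\varepsilon}
\newcommand\te{\tilde\varepsilon}
\newcommand\R{\mathbb R}
\newcommand\E{\mathbb E}
\renewcommand\P{\mathbb P}
\newcommand\I{\mathbb I}
\newcommand\one{\mathbf 1}
\newcommand\sign{\operatorname{sign}}
\newcommand\diag{\operatorname{diag}}

\title{Dictionary learning via ITKrM -- from contraction to convergence\\ at the sharp dominance threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pali and Schnass proved that one step of the Iterative Thresholding and K residual Means (ITKrM) algorithm moves a well-behaved estimate towards the generating dictionary if the diagonal of their cross-Gram matrix exceeds the other entries by a factor of order $\log K$. They left open whether the iterates converge. We prove that they do, with contraction factor $O(1/\log K)$ instead of $0.95$, for noisy and approximately sparse signals. We also replace the factor $\log K$ by a constant that cannot be improved. For $K$ atoms and sparsity $S=K^\theta$ with $\theta<1-\frac1{m+1}$, any dominance ratio above $2m-1$ times the dynamic range of the coefficients suffices, provided the operator norms and inverse diagonal entries are $K^{o(1)}$. For flat coefficients and $\theta<1/2$ this is plain diagonal dominance. Conversely, for flat coefficients and $\theta>1-\frac1m$ there are well-behaved estimates, with ratio arbitrarily close to $2m-1$, on which an iteration makes no progress.
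\end{abstract}

\section{Introduction}

In dictionary learning we are given signals $y_1,\ldots,y_N\in\R^d$ and look for $K$ unit vectors, the atoms of a dictionary $\Phi=(\phi_1,\ldots,\phi_K)$, such that
\begin{equation}
y_n\approx\Phi x_n\quad\mbox{with $S$-sparse coefficients } x_n .
\end{equation}
The most popular algorithms, among them MOD, K-SVD and ITKrM, \cite{mod,ksvd,sc18}, alternate between sparse approximation and an update of the atoms. They are cheap and work well from poor initialisations, but the underlying problem is not convex. This raises the question from which initialisations they recover a dictionary that generated the data.

The first answers were local. They give a convergence radius of order $1/S^2$ for an $\ell_1$-based scheme, \cite{ag14}, of order $1/\log K$ for gradient schemes, \cite{ar15}, and of order $1/\sqrt S$ for ITKrM, \cite{sc18}. Global guarantees are known for other types of algorithms, for instance graph clustering, \cite{ar14}, and spectral methods, \cite{nw23}. Recently one was also obtained for a single-atom refinement scheme, in the case of orthonormal atoms and data containing every binary $S$-sparse coefficient vector, \cite{ch26}.

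Two results on alternating algorithms reach distances close to the maximal value $\sqrt2$, and they are the closest to ours. Pali and Schnass, \cite{ps23}, consider incoherent estimates $\Psi$ of moderate operator norm that satisfy
\begin{equation}\label{old}
\min_k|\ip{\psi_k}{\phi_k}|\gtrsim\log K\cdot\max_{j\ne k}|\ip{\psi_j}{\phi_k}| .
\end{equation}
They show that one iteration of ITKrM shrinks the distance to $\Phi$ by a factor $0.95$. The output is not shown to satisfy the assumptions again, and convergence is posed as an open problem. Ruetz and Schnass, \cite{rs23}, prove convergence of MOD and online dictionary learning for noiseless signals with non-uniformly distributed supports. They also assume \eqref{old}, and mention that it might be possible to relax it.

\smallskip\noindent{\bf Contribution:} We prove that ITKrM converges on the contractive areas of \cite{ps23}, up to the values of the constants, and on a much larger set. The factor $\log K$ in \eqref{old} is replaced by $2m-1$. Here $m$ is determined by the sparsity level and is roughly $\lfloor\log K/\log(K/S)\rfloor$. A construction shows that with any smaller factor even the one-step statement of \cite{ps23} becomes false. For flat coefficients and $S=K^\theta$ the critical ratio is therefore the following staircase, see Corollary~\ref{cor}.
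\begin{center}
\begin{tabular}{l|ccccc}
exponent $\theta$&$(0,\frac12)$&$(\frac12,\frac23)$&$(\frac23,\frac34)$&$\cdots$&$(1-\frac1m,1-\frac1{m+1})$\\[2pt]\hline
critical dominance ratio&$1$&$3$&$5$&$\cdots$&$2m-1$
\end{tabular}
\end{center}

\noindent{\bf Organisation:} Section~\ref{sec:not} fixes the notation and the signal model. Section~\ref{sec:main} explains the convergence theorem and the matching counterexample, and Section~\ref{sec:disc} lists what remains open. The exact statement and all longer proofs are in the appendices.

\section{Notation and Signal Model}\label{sec:not}

We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and $A^\star$ for the transpose of $A$. A {\bf dictionary} is a $d\times K$ matrix with unit norm columns, and its {\bf coherence} is $\mu(\Phi)=\max_{j\neq k}|\ip{\phi_j}{\phi_k}|$. As in \cite{ps23} we assume $d\le K^2$. The columns indexed by $J$ form the matrix $\Phi_J$. The orthogonal projection onto their span is $P(\Phi_J)$, and $Q(\Phi_J)=\I-P(\Phi_J)$.

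Throughout, $\Phi$ is the generating dictionary and $\Psi$ the current estimate, signed such that $\ip{\psi_k}{\phi_k}\ge0$. We abbreviate
\[
B=\|\Phi\|^2,\quad \bar B=\|\Psi\|^2,\quad \pi=S/K,\quad G_{ji}=\ip{\psi_j}{\phi_i},\quad \alpha=\min_kG_{kk},\quad\alpha_{\max}=\max_kG_{kk}.
\]
The {\bf cumulative cross-coherence}, compare \cite{tr04,sv08}, is
\[
\mu_m=\max_j\ \max_{|A|\le m,\ j\notin A}\ \sum_{i\in A}|G_{ji}| .
\]
Thus $\mu_0=0$, $\mu_1$ is the cross-coherence and $\mu_m\le m\mu_1$. We call $\alpha/\mu_1$ the {\bf dominance ratio}. The {\bf distance} used in \cite{ps23} is $d(\Phi,\Psi)=\max_k\min_\ell\|\phi_k\pm\psi_\ell\|$. It is at most
\[
\eps(\Psi)=\max_k\|\psi_k-\phi_k\|=\sqrt{2-2\alpha},
\]
with equality if $\alpha\ge\mu_1$. The letter $C$ denotes absolute constants, which may change from line to line.

\subsection{Sparse signal model}

We use the model of \cite{sc18,ps23}. Let $c$ be a random non-negative, non-increasing sequence in $\R^K$ with $\|c\|=1$. Let $p$ be a uniform permutation and $\sigma$ a uniform sign sequence. Let $r$ be centred noise with $\E e^{t\ip ur}\le e^{t^2\rho^2/2}$ for all $t$ and all unit vectors $u$. These four objects are independent, and
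\begin{equation}\label{model}
y=\omega\,(\Phi x+r),\qquad x_k=\sigma_k\,c(p(k)),\qquad\omega=(1+\|r\|^2)^{-1/2}.
\end{equation}
The generating support is $I=p^{-1}(\{1,\ldots,S\})$. We assume that almost surely
\begin{equation}\label{coef}
\frac{c(1)}{c(S)}\le\gamma,\qquad\frac{c(S+1)}{c(S)}\le\gamma_{gap},\qquad\frac{\rho}{c(S)}\le\gamma_\rho,\qquad\sum_{i>S}c(i)^2\le3S\,c(1)^2 .
\end{equation}
The number $\gamma$ is the dynamic range. The last condition is weaker than its counterpart in \cite{ps23} whenever $S\ge\log K$. It yields
\begin{equation}\label{csize}
\frac1{2\sqrt S}\le c(1)\le\frac\gamma{\sqrt S}\qquad\mbox{and}\qquad\frac1{2\gamma\sqrt S}\le c(S)\le\frac1{\sqrt S}.
\end{equation}
Finally, we set $\gamma_{1,S}=\E(c(1)+\ldots+c(S))\le\sqrt S$ and $C_r=\E\omega$. The coefficients are called {\bf flat} if $c(i)=1/\sqrt S$ for $i\le S$. In this case $\gamma=1$ and $\gamma_{gap}=0$.

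\section{Behaviour of ITKrM far from the generating dictionary}\label{sec:main}

One iteration of ITKrM, \cite{sc18}, maps $\Psi$ to $\Psi^+$ as follows.
\begin{enumerate}
\item For each signal, let $T_n$ contain the $S$ indices $k$ with largest $|\ip{\psi_k}{y_n}|$.
\item For each $k$ compute
$\displaystyle\bar\psi_k=\frac1N\sum_{n:\,k\in T_n}\big[Q(\Psi_{T_n})+P(\psi_k)\big]y_n\cdot\sign\ip{\psi_k}{y_n}$.
\item Set $\psi_k^+=\bar\psi_k/\|\bar\psi_k\|$, or keep $\psi_k$ if $\bar\psi_k=0$.
\end{enumerate}
Ties and the value $\sign(0)\in\{\pm1\}$ are settled by any fixed rule. Every iteration uses a fresh batch of signals, and $\Psi^{(t)}$ is the output after $t$ iterations.

\subsection{Convergent areas of ITKrM}

Following \cite{sc18,ps23}, we compare the update to an oracle update that knows the generating support and signs. In \cite{ps23}, condition \eqref{old} makes thresholding fail so rarely that each failure can be charged the full norm of the signal. With a constant dominance ratio failures are far more frequent, and we need three further ingredients.

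First, we count the errors of thresholding. Say that index $i$ \emph{hits} index $j$ if $G_{ji}x_i$ is a non-negligible part of $\ip{\psi_j}{\Phi x}$. In our regime the indices outside the support typically receive at most $m$ hits each, and the fewer indices inside at most $m-1$. So a dominance ratio above $2m-1$ usually keeps the two groups apart.

Second, we show that exchanging $\nu$ atoms of the support changes the residual by about $\sqrt{\nu/S}$, up to a logarithm. This holds even if the selected subdictionary is singular. Consequently, thresholding may fail with probability as large as a negative power of $\log K$.

Third, we show that the oracle update contracts by a factor of order $\pi\bar B$, and we bound every error in operator norm as well as atom by atom. This makes the assumptions reproduce themselves. The idea of tracking both norms is taken from \cite{ar15,rs23}.

Here is the result with constants suppressed. The exact version is Theorem~\ref{exact} in Appendix~\ref{app:exact}.

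\begin{theorem}\label{main}
Fix $\gamma$ and $\eta\in(0,1)$, and choose a target error with $K^{-O(1)}\le\te\lesssim1/\log K$. Assume that $\gamma_{gap}\alpha_{\max}+\gamma_\rho\sqrt{\log K}\lesssim\alpha$ and
\[
\mu(\Phi),\,\mu(\Psi)\lesssim\frac1{\log K},\qquad B,\,\bar B\lesssim\frac K{S\log K},\qquad N\gtrsim\frac{(1+B/S)\,K\log K}{C_r^2\,\te^2}.
\]
Assume further that for some integer $1\le m\lesssim\log K$ and a constant $C'=C'(\gamma,\eta)$
\begin{equation}\label{new}
\alpha\ge(1+\eta)(2m-1)\,\gamma\,\mu_1\qquad\mbox{and}\qquad
\left(\frac{C'\log^2K}{m}\cdot\frac{SB}{K\alpha^2}\right)^{m}\frac{SB+\bar B}{\alpha^2}\lesssim\frac1{\log^5K}.
\end{equation}
Then, except with probability $tK^{-6}$,
\[
d(\Phi,\Psi^{(t)})\le2\,(C/\log K)^{t}+\te .
\]
\end{theorem}

It is instructive to look at the two extreme choices of $m$. For $m\approx\log K$, condition \eqref{new} follows from \eqref{old} and $\alpha^2\gtrsim SB\log K/K$. These are the assumptions in part b) of the main theorem of \cite{ps23}. The ball of radius $1/\sqrt{\log K}$ from part a) is covered too, because the exact version uses $\mu_m+\mu_{m-1}$ in place of $(2m-1)\mu_1$. Both inclusions are verified in Lemma~\ref{oldareas}. So these contractive areas are convergent, as soon as the limit $\Phi$ meets the coherence and norm bounds required of $\Psi$. For a single step, Proposition~\ref{onestep}, no assumption on $\mu(\Phi)$ is needed.

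For $m=1$, take flat coefficients, a tight frame $\Phi$ and $\bar B\lesssim SB$. Up to logarithms, \eqref{new} then reads
\[
\min_k|\ip{\psi_k}{\phi_k}|\ge(1+\eta)\max_{j\ne k}|\ip{\psi_j}{\phi_k}|\qquad\mbox{and}\qquad S\lesssim\alpha^2d/\sqrt K .
\]
Every estimated atom may thus be almost as close to many wrong atoms as to its own, and the initial distance may be close to $\sqrt2$.

\subsection{Dictionaries that stall}

The factor $2m-1$ resembles the classical worst-case condition $(2S-1)\mu<1$, \cite{tr04}, with $m$ in the role of an effective sparsity level. The next theorem, proved in Appendix~\ref{app:bad}, shows that it cannot be lowered, even for an orthonormal basis.

\begin{theorem}\label{bad}
Let $\eta\in(0,1)$, let $K\ge K_0(\eta)$ and set $\lambda=\log K$. Assume that the integers $S,m\ge1$ satisfy $\pi\le\lambda^{-7}$ and $K(\pi/2)^m\ge\lambda^{10}$. Let $\Phi=\I_K$ and let the signals be noiseless with flat coefficients. Then there is a dictionary $\Psi$ with
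\[
\mu(\Psi)\le\lambda^{-2},\qquad\|\Psi\|\le2\lambda,\qquad\mu_1=\lambda^{-2},\qquad\alpha=(2m-1-\eta)\,\mu_1,
\]
such that $d(\Phi,\Psi^+)\ge d(\Phi,\Psi)$ except with probability $Ne^{-\lambda^2}$.
\end{theorem}

In the construction, correct atoms with $m-1$ hits lose their places to whole groups of wrong atoms with $m$ hits. Each group has $\phi_1$ in its span. All residuals are therefore orthogonal to $\phi_1$, and no atom can move towards it. Combining the two theorems gives the staircase from the introduction.

\begin{corollary}\label{cor}
Fix an integer $m\geq 1$, $\eta\in(0,1)$, $\ell>0$ and $\theta\in(1-\frac1m,1-\frac1{m+1})$. Let $K\to\infty$ and $S=\lfloor K^\theta\rfloor$, and let the signals be noiseless with flat coefficients. Consider pairs $\Phi,\Psi$ whose coherences are at most $\log^{-2}K$ and for which $B$, $\bar B$ and $1/\alpha$ are $K^{o(1)}$.
\begin{enumerate}
\item[a)] If the dominance ratio is at least $2m-1+\eta$, then with probability $1-o(1)$ ITKrM reaches distance $2K^{-\ell}$, using $O(\log K/\log\log K)$ batches of polynomial size.
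\item[b)] There are such pairs with ratio $2m-1-\eta$ for which, with probability $1-o(1)$, an iteration on a batch of any polynomial size does not reduce the distance.
\end{enumerate}
\end{corollary}

\begin{proof}
For a) apply Theorem~\ref{exact} with $\te=K^{-\ell}$, $\kappa=c_0/L$ and $\eta/(2m)$ in place of $\eta$. The quantity $\delta$ in (A3) equals $K^{\theta-m(1-\theta)+o(1)}$, and $\theta-m(1-\theta)<0$. Part b) follows from Theorem~\ref{bad}, since $K(\pi/2)^m=K^{1-m(1-\theta)+o(1)}$ and $1-m(1-\theta)>0$.
\end{proof}

\section{Discussion}\label{sec:disc}

We have turned the one-step contraction of \cite{ps23} into a convergence theorem and determined how much diagonal dominance a contraction needs. Theorem~\ref{bad} also shows that the logarithm in \eqref{old} cannot be removed altogether. For $S\approx K/\log^7K$ a ratio of order $\log K/\log\log K$ is necessary.

Several questions remain. Theorem~\ref{bad} excludes progress in the first iteration, but not convergence later on. It also exploits nearly singular subdictionaries, so a regularised projection might have a lower threshold. We do not claim that $2m-1$ is optimal when $B$ or $1/\alpha$ grows polynomially in $K$. Fully random initialisations are in general not diagonally dominant and are not covered. Finally, Lemma~\ref{count} concerns only thresholding, so it may help to weaken \eqref{old} for the algorithms in \cite{rs23} as well.

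\appendix

\section{Exact Version of Theorem~\ref{main} and its Proof}\label{app:exact}

Let $c_0>0$ be a sufficiently small and $C_0$ a sufficiently large absolute constant. The constants $C$ do not depend on them. The signals follow \eqref{model} and \eqref{coef}. We fix $\te\in(0,1)$ and parameters
\begin{equation}\label{par}
L=\lceil10\log(K/\te)\rceil,\qquad0<\kappa\le\frac{c_0}{\gamma^2L},\qquad N\ge C_0\,\frac{K(S+B)L}{C_r^2\gamma_{1,S}^2\,\te^2}.
\end{equation}

\begin{definition}
Assume $\alpha>0$. For $m\in\{1,\ldots,L\}$ and $\eta\in(0,1)$ set
\[
M=\Big(\frac{10\gamma L}{\eta\alpha}\Big)^2,\qquad\Lambda=M\pi B,\qquad\delta=M(SB+\bar B)\frac{\Lambda^m}{(m-1)!}.
\]
We call $\Psi$ {\bf admissible} if for some such $m$ and $\eta$
\begin{align}
&\mu(\Psi)\le50\kappa\quad\mbox{and}\quad\pi\bar B\le4\kappa,\tag{A1}\\
&\gamma(\mu_m+\mu_{m-1})+\gamma_{gap}\alpha_{\max}+3\gamma_\rho\sqrt L\le(1-\eta)\alpha,\tag{A2}\\
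&\delta\le\kappa^3.\tag{A3}
\end{align}
\end{definition}

\begin{proposition}[One iteration]\label{onestep}
If $\Psi$ is admissible, then except with probability $\te K^{-6}$
\begin{equation}\label{step}
\eps(\Psi^+)\le4\pi\bar B\cdot\eps(\Psi)+\delta/\kappa+\te/2 .
\end{equation}
If also $\pi B\le\kappa$ and $\te\le\kappa$, then on the same event $\eps(\Psi^+)\le24\kappa$ and $\pi\|\Psi^+\|^2\le4\kappa$.
\end{proposition}

\begin{theorem}[Theorem~\ref{main} exact]\label{exact}
Assume that $\te\le\kappa$ and
\begin{equation}\label{phi}
\mu(\Phi)\le\kappa,\qquad\pi B\le\kappa,\qquad\gamma_{gap}+3\gamma_\rho\sqrt L\le1/2 .
\end{equation}
If the initialisation is admissible, then for every $t\ge1$, except with probability $t\te K^{-6}$,
\[
d(\Phi,\Psi^{(t)})\le\eps(\Psi^{(t)})\le2(16\kappa)^t+\te .
\]
\end{theorem}

Theorem~\ref{main} is the case $\kappa=c_0/(\gamma^2L)$, since $\mu_m+\mu_{m-1}\le(2m-1)\mu_1$ and $\Lambda^m/(m-1)!\le(2e\Lambda/m)^m$.

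\begin{proof}[Proof of Proposition~\ref{onestep}]
For a signal $y$ with thresholded support $T$, define the residuals and sign vectors
\[
a=Q(\Psi_T)y,\qquad a^o=Q(\Psi_I)y,\qquad\hat\sigma_k=\sign\ip{\psi_k}y\,\one_{k\in T},\qquad\sigma^o_k=\sigma_k\one_{k\in I}.
\]
Let $U$ and $U^o$ be the $d\times K$ matrices with columns
\[
U_k=[a+P(\psi_k)y]\,\hat\sigma_k,\qquad U^o_k=[a^o+P(\psi_k)y]\,\sigma^o_k .
\]
Then $\bar\Psi=(\bar\psi_1,\ldots,\bar\psi_K)$ is the mean of $N$ independent copies of $U$. With $s=C_r\gamma_{1,S}/K$ we split
\[
\bar\Psi-s\Phi=\E(U-U^o)+(\E U^o-s\Phi)+(\bar\Psi-\E U).
\]
The three terms are bounded in Lemmata~\ref{bias}, \ref{oracle} and~\ref{conc}. Since $K\ge100$, see \eqref{basic}, we obtain, except with probability $\te K^{-6}$,
\begin{align}
\max_k\|\bar\psi_k/s-\phi_k\|&\le2\pi\bar B\,\eps(\Psi)+C\gamma^2L\delta+\te/4,\label{col}\\
\sqrt\pi\,\|\bar\Psi/s-\Phi\|&\le3\pi\bar B+C\gamma^2L\sqrt\delta+\gamma\sqrt L\,\te .\label{op}
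\end{align}
For small $c_0$ we have $C\gamma^2L\le1/(2\kappa)$, and the right side of \eqref{col} is below one. Now \eqref{step} follows from $\|v/\|v\|-\phi_k\|\le2\|v-\phi_k\|$.

Let $\pi B\le\kappa$ and $\te\le\kappa$. As $\eps(\Psi)\le\sqrt2$, the right side of \eqref{col} is at most $12\kappa$. Hence $\eps(\Psi^+)\le24\kappa$, and all columns of $\bar\Psi/s$ have norm at least $3/4$. The right side of \eqref{op} is at most $12\kappa+Cc_0\sqrt\kappa+\sqrt{c_0\kappa}\le\sqrt\kappa/2$. Therefore
\[
\sqrt\pi\,\|\Psi^+\|\le\tfrac43\big(\sqrt{\pi B}+\sqrt\kappa/2\big)\le2\sqrt\kappa .\qedhere
\]
\end{proof}

The next lemma shows that the two contractive areas of \cite{ps23} are admissible, up to constants. Its first part also allows us to iterate.

\begin{lemma}\label{oldareas}
Let $\Psi$ satisfy (A1). Assume that either
\begin{enumerate}
\item[a)] \eqref{phi} holds and $\eps(\Psi)\le1/(20\gamma\sqrt L)$, or
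\item[b)] $\alpha\ge\max\big\{8\gamma_{gap}\alpha_{\max},\ 12\gamma_\rho\sqrt L,\ 6\gamma L\mu_1,\ 300\gamma\sqrt{\pi BL}\big\}$.
\end{enumerate}
Then $\Psi$ is admissible with $m=L$, $\eta=1/4$ and $\delta\le e^{-L}$.
\end{lemma}

\begin{proof}
In case a), $\|\Phi_A\|^2\le1+L\kappa\le2$ for $|A|\le L$. Writing $\psi_j=\phi_j+(\psi_j-\phi_j)$ gives $\mu_L\le L\kappa+\sqrt{2L}\,\eps(\Psi)$. So the left side of (A2) is at most $2c_0+0.65$, while $\alpha\ge0.9$. Moreover $\Lambda\le2000\,c_0L$. In case b), the left side of (A2) is at most $(\frac13+\frac18+\frac14)\alpha$ and $\Lambda\le(40/300)^2L$.

In both cases (A2) holds and $\Lambda\le e^{-4}L$. Thus $\Lambda^L/(L-1)!\le Le^{-3L}$. Since $MSB=K\Lambda\le KL$ and $\bar B\le K$, we get $\delta\le2K^2L^2e^{-3L}\le e^{-L}$. Finally, (A1) implies $\kappa\ge1/(4K)$, so $e^{-L}\le K^{-10}\le\kappa^3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{exact}]
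Suppose $\Psi$ is admissible and the event of Proposition~\ref{onestep} occurs. Then $\eps(\Psi^+)\le24\kappa\le1/(20\gamma\sqrt L)$ and $\pi\|\Psi^+\|^2\le4\kappa$. Also $\mu(\Psi^+)\le\mu(\Phi)+2\eps(\Psi^+)\le49\kappa$. By Lemma~\ref{oldareas}a), $\Psi^+$ is admissible with $\delta/\kappa\le e^{-L}/\te\le\te/4$.

The batches are independent, so we may apply the proposition conditionally in each iteration. Except with probability $t\te K^{-6}$, this gives
\[
\eps(\Psi^{(1)})\le24\kappa\qquad\mbox{and}\qquad\eps(\Psi^{(i+1)})\le16\kappa\,\eps(\Psi^{(i)})+\tfrac34\te\quad\mbox{for }1\le i<t .
\]
As $16\kappa\le1/4$, the claim follows by induction.
\end{proof}

\section{Technical Lemmata}

In this appendix $\Psi$ is admissible, and we keep the notation of Appendix~\ref{app:exact}. From $\delta\le1$ we get $\Lambda^m\le(m-1)!$, and (A2) gives $\gamma_\rho\le1/3$. Since $M\ge100L^2$ and $B\ge1$, it follows that
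\begin{equation}\label{basic}
\Lambda\le L,\qquad\pi B\le\tfrac1{100},\qquad K\ge100,\qquad\rho^2\le\tfrac1{9S},\qquad\delta L\le1 .
\end{equation}
By Jensen's inequality $C_r\ge(1+d\rho^2)^{-1/2}\ge1/K$. Set $\beta=12\gamma L/\sqrt S$. Then \eqref{csize} yields
\begin{equation}\label{sbound}
1/s\le2K^{5/2}\qquad\mbox{and}\qquad C_r\pi\beta/s\le24\gamma^2L .
\end{equation}
By Cauchy--Schwarz, $\|y\|^2\le\|\Phi x\|^2+1\le B+1$. For $k\in J$ the operator $Q(\Psi_J)+P(\psi_k)$ is an orthogonal projection. Hence
\begin{equation}\label{crude}
\|U_k\|\le\|y\|\one_{k\in T}\qquad\mbox{and}\qquad\|U\|,\,\|U^o\|\le\sqrt{S(B+1)}\le\sqrt K .
\end{equation}

\subsection{Counting the errors of thresholding}

We use the negative association of random permutations, \cite{jp83}, in the following form. For non-negative, non-increasing functions $f_1,\ldots,f_K$,
\begin{equation}\label{na}
\E\prod_if_i(p(i))\le\prod_i\E f_i(p(i)).
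\end{equation}
Indeed, by multilinearity it suffices to take $f_i=\one_{\{1,\ldots,t_i\}}$ with $t_1\le\ldots\le t_K$. The left side then equals $\prod_i(t_i-i+1)_+/(K-i+1)$, which is at most $\prod_it_i/K$.

Let $D=\{k:\hat\sigma_k\ne\sigma^o_k\}$ be the set of indices with a wrong selection or a wrong sign.

\begin{lemma}\label{count}
There are an event $\mathcal E_0$ with $\P(\mathcal E_0^c)\le4Ke^{-L}$ and random variables $W_k\ge0$, depending only on $(c,p)$, such that for all $k$
\[
|D|\,\one_{k\in I\cup T}\le W_k\quad\mbox{on }\mathcal E_0,\qquad\mbox{and}\qquad\E W_k\le13\pi\delta .
\]
\end{lemma}

\begin{proof}
We condition on $c$ and set $\tau=\eta\alpha c(S)/(5L)$. The hits of $j$ are
\[
H_j=\{i\ne j:|G_{ji}x_i|>\tau\},\qquad h_j=|H_j| .
\]
They do not depend on the signs. By \eqref{csize} we have $\tau^{-2}\le MS$. Together with $\E x_i^2=1/K$ and $\sum_iG_{ji}^2\le B$, this gives
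\begin{equation}\label{var}
\sum_i\E(G_{ji}x_i)^2/\tau^2\le\Lambda .
\end{equation}
So by Markov's inequality the probabilities $\lambda_{ji}=\P(i\in H_j)$ satisfy $\sum_i\lambda_{ji}\le\Lambda$. Further, $i$ can only hit indices in $\mathcal N_i=\{j:|G_{ji}|c(1)>\tau\}$. Since $\sum_jG_{ji}^2\le\bar B$, we have $|\mathcal N_i|\le M\bar B$.

\smallskip\noindent{\bf Step 1 -- Only hits matter.}
Let $\ell_j=\sum_{i\notin H_j\cup\{j\}}G_{ji}x_i$. We average over the signs, then use \eqref{na}, the bound $\cosh t\le1+t^2$ on $[0,1]$ and \eqref{var}, to get
\[
\E e^{\pm\ell_j/\tau}\le\E\prod_{i\ne j}\cosh\big(\min\{|G_{ji}x_i|/\tau,1\}\big)\le e^\Lambda\le e^L .
\]
Let $\mathcal E_0$ be the event that $|\ell_j|\le2L\tau$ and $|\ip{\psi_j}r|\le\rho\sqrt{2L}$ for all $j$. Then $\P(\mathcal E_0^c)\le4Ke^{-L}$. Write $z=\Psi^\star(\Phi x+r)$ and $\xi=\frac25\eta\alpha+\gamma_\rho\sqrt{2L}$. On $\mathcal E_0$ we have, for $j\in I$ and $k\notin I$,
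\[
\sigma_jz_j\ge c(S)\big(\alpha-\gamma\mu_{h_j}-\xi\big),\qquad|z_k|\le c(S)\big(\gamma_{gap}\alpha_{\max}+\gamma\mu_{h_k}+\xi\big).
\]
By (A2), $\sigma_jz_j>0$ if $h_j\le m$. Also by (A2), $\sigma_jz_j>|z_k|$ if $h_j,h_k\le m$ and not both equal $m$. Since $|z_k|\ge|z_j|$ for $k\in T$ and $j\notin T$, we conclude that on $\mathcal E_0$
\begin{equation}\label{pair}
j\in I\setminus T,\ k\in T\setminus I\quad\Longrightarrow\quad h_j>m\ \mbox{ or }\ h_k>m\ \mbox{ or }\ h_j=h_k=m .
\end{equation}

\noindent{\bf Step 2 -- Definition of $W_k$.}
Let $\nu=|T\setminus I|=|I\setminus T|$ and
\begin{align*}
n_1&=\#\{j:h_j>m\},&n_2&=\#\{j\in I:h_j\ge m\},\\
n_3&=\#\{j\in I:h_j>m\},&n_4(k)&=\#\{j\in I\setminus\{k\}:h_j=h_k=m\}.
\end{align*}
On $\mathcal E_0$ we have $|D|\le2\nu+n_3$. By \eqref{pair}, either all of $T\setminus I$ is counted in $n_1$ or all of $I\setminus T$ is counted in $n_2$. So $\nu\le n_1+n_2$. If $k\in T\setminus I$, then applying \eqref{pair} to this $k$ gives $\nu\le S\one_{h_k>m}+n_3+n_4(k)$. We can therefore take
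\[
W_k=2(n_1+n_2)\one_{k\in I}+2S\one_{h_k>m}+3n_3+2n_4(k).
\]

\noindent{\bf Step 3 -- The expectation of $W_k$.}
Let $q_h=\Lambda^h/h!$, so that $\sum_{|A|=h}\prod_{i\in A}\lambda_{ji}\le q_h$. Both $\{i\in I\}$ and $\{i\in H_j\}$ are events of the form $\{p(i)\le t\}$. Hence \eqref{na} and a union bound give, for every fixed index set $R$,
\[
\P\big(R\subseteq I,\ |H_j\setminus R|\ge h\big)\le\pi^{|R|}q_h .
\]
Note that $\delta=mq_mM(SB+\bar B)$ and $Kq_{m+1}\le MSBq_m$. Also $\pi q_{m-1}\le q_m$, because $\Lambda\ge m\pi$. We sum over $j$, treating separately the $j\in\mathcal N_k$, for which $k$ may be one of the hits, and in the second line also $j=k$. This gives
\begin{align*}
\E\,n_1\one_{k\in I}&\le\pi\,(Kq_{m+1}+M\bar Bq_m)\le\pi\delta,\\
\E\,n_2\one_{k\in I}&\le\pi q_m+\pi^2(Kq_m+M\bar Bq_{m-1})\le\pi\delta,\\
\max\{S\,\P(h_k>m),\ \E n_3\}&\le Sq_{m+1}\le\pi\delta .
\end{align*}
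For $n_4(k)$ we sum over the possible values $A$ of $H_k$, where $|A|=m$, and abbreviate $\lambda_A=\prod_{i\in A}\lambda_{ki}$. An index $j$ counted in $n_4(k)$ is of one of three types. In each case we apply \eqref{na} to events on distinct indices.
\begin{itemize}
\item $H_j=A$. Then $j\notin A$ and $j\in\mathcal N_{\min A}$. The events $A\subseteq H_k$ and $j\in I$ give a contribution of at most $\lambda_A\pi M\bar B$.
\item $H_j$ contains some $i\notin A$, and $j\notin A$. The events $A\subseteq H_k$, $j\in I$ and $i\in H_j$ give at most $\lambda_A\sum_{j,i}\pi\lambda_{ji}\le\lambda_AS\Lambda$.
\item $H_j$ contains some $i\notin A$, and $j\in A$. The events $A\subseteq H_k$ and $i\in H_j$ give at most $\lambda_Am\Lambda$.
\end{itemize}
Since $(S+m)\Lambda\le2mS\Lambda=2m\pi MSB$, we get $\E n_4(k)\le2\pi\delta$. Adding up, $\E W_k\le(4+2+3+4)\pi\delta$.
\end{proof}

We record a consequence. For a unit vector $v\in\R^K$ let $\bar W=\frac1S\sum_kW_k$ and $X=2(\sum_kW_kv_k^2)^{1/2}$, and write $w=\hat\sigma-\sigma^o$. Summing the bound of Lemma~\ref{count} over $k\in I$, respectively using Cauchy--Schwarz on $D$, gives
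\begin{equation}\label{WX}
|D|\le\bar W\ \mbox{ and }\ \sum_k|w_kv_k|\le X\ \mbox{ on }\mathcal E_0,\qquad\E\bar W\le13\delta,\qquad\E X^2\le52\pi\delta .
\end{equation}

\subsection{The cost of the errors}

We need two matrix inequalities. The first is the Chernoff bound for sampling without replacement, applied in the span of $\Phi$. The second is the bound for Rademacher series, applied to $d\times1$ matrices.

\begin{theorem}[Tropp, {\cite[Theorem 2.2]{tr11}, \cite[Theorem 1.5]{tr12}}]\label{tropp}
\mbox{}
\begin{enumerate}
\item[a)] If $J$ is a uniform subset of size $i$ and $t\ge e^2iB/K$, then $\P(\|\Phi_J\|^2\ge t)\le Ke^{-t}$.
\item[b)] If $v_i\in\R^d$ are fixed with $\sum_i\|v_i\|^2=1$, then $\P(\|\sum_i\sigma_iv_i\|\ge t)\le(d+1)e^{-t^2/2}$.
\end{enumerate}
\end{theorem}

\begin{lemma}\label{proj}
Let $u\in\R^d$ be a unit vector and $\zeta=3K^2e^{-L}$. Then $\E\ip u{a^o}^2\le3\gamma^2L/S$. Moreover, there is an event $\mathcal E_u\subseteq\mathcal E_0$ with $\P(\mathcal E_u^c)\le\zeta$ on which
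\[
\|a-a^o\|\le\omega\beta\sqrt{|D|},\qquad|\ip u{a^o}|\le\omega\beta,\qquad\max_k|\ip{\psi_k}y|\le\omega\beta,\qquad\|y\|^2\le2L+1 .
\]
\end{lemma}

\begin{proof}
Let $J_i=p^{-1}(\{1,\ldots,i\})$ and $c(K+1)=0$. By Theorem~\ref{tropp}a), except with probability $K^2e^{-L}$ we have $\|\Phi_{J_i}\|^2\le8iB/K+L$ for all $i$. In that case
\[
\Big\|\sum_ix_i^2\phi_i\phi_i^\star\Big\|=\Big\|\sum_i\big(c(i)^2-c(i+1)^2\big)\Phi_{J_i}\Phi_{J_i}^\star\Big\|\le\frac{8B}K+Lc(1)^2 .
\]
Condition on such a pair $(c,p)$, which fixes $I$. By \eqref{csize} and \eqref{basic}, the inner product of $\tilde y=\Phi x+r$ with any unit vector is subgaussian with parameter $\varsigma=(2\gamma^2L/S)^{1/2}$. This gives the first claim, because the remaining pairs $(c,p)$ contribute at most $(B+1)K^2e^{-L}\le1/S$. It also shows that the second and third bounds hold except with probability $2(K+1)e^{-L}$. By Theorem~\ref{tropp}b), the fourth holds except with probability $(d+1)e^{-L}$.

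For the first bound consider any set $J$ with $|J|=S$ and $|J\setminus I|=\nu\ge1$. There are at most $K^{2\nu}$ of them. We write
\[
P(\Psi_J)-P(\Psi_I)=\big[P(\Psi_J)-P(\Psi_{J\cap I})\big]-\big[P(\Psi_I)-P(\Psi_{J\cap I})\big].
\]
Each bracket is an orthogonal projection $\Pi$ of rank at most $\nu$, whatever the conditioning of $\Psi_J$. The unit sphere of its range has a $\frac12$-net with at most $5^\nu$ points. Hence
\[
\P\big(\|\Pi\tilde y\|>4\varsigma\sqrt{\nu L}\big)\le5^\nu e^{-2\nu L}.
\]
We have $8\varsigma\sqrt L\le\beta$ and $\sum_{\nu\ge1}2(5K^2)^\nu e^{-2\nu L}\le2e^{-L}$. So, except with probability $2e^{-L}$, the bound $\|(P(\Psi_J)-P(\Psi_I))\tilde y\|\le\beta\sqrt{|J\setminus I|}$ holds for all $J$ simultaneously. In particular it holds for $J=T$, and $|T\setminus I|\le|D|$. All exceptional probabilities, including that of $\mathcal E_0^c$, add up to at most $\zeta$.
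\end{proof}

\begin{lemma}\label{bias}
We have
\[
\max_k\|\E(U_k-U_k^o)\|\le s\,\big(C\gamma^2L\delta+\te/K\big),\qquad\sqrt\pi\,\|\E(U-U^o)\|\le s\,\big(C\gamma^2L\sqrt\delta+\te/K\big).
\]
\end{lemma}

\begin{proof}
Fix unit vectors $u\in\R^d$ and $v\in\R^K$. By \eqref{crude} and \eqref{sbound}, the event $\mathcal E_u^c$ contributes at most $2\sqrt K\zeta\le s\te/K$ to $\E|\ip u{(U-U^o)v}|$. On $\mathcal E_u$ we use the identity
\[
U_k-U_k^o=(a-a^o)\,\hat\sigma_k+[a^o+P(\psi_k)y]\,w_k .
\]
For a single column, Lemmata~\ref{proj} and~\ref{count} give
\[
|\ip u{U_k-U_k^o}|\le\omega\beta\big(\sqrt{|D|}\,\one_{k\in T}+4\cdot\one_{k\in D}\big)\le5\omega\beta W_k .
\]
Since $W_k$ is independent of the noise, the right side has expectation at most $65C_r\pi\beta\delta$. For general $v$, Lemma~\ref{proj} and \eqref{WX} give
\[
|\ip u{(U-U^o)v}|\le\omega\beta\Big[\sqrt{\bar W}\,\big(|\ip{\sigma^o}v|+X\big)+2X\Big].
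\]
The bracket is independent of the noise. Since $\E\ip{\sigma^o}v^2=\pi$ and $\delta\le1$, its expectation is at most $C\sqrt{\pi\delta}$ by Cauchy--Schwarz. Both claims now follow from \eqref{sbound}.
\end{proof}

\subsection{The expected oracle update}

As in \cite{ps23}, we use the following result on random subdictionaries. Its full rank assumption is met by working in the span of $\Psi$.

\begin{theorem}[Chr\'etien and Darses, {\cite[Theorem 3.1]{cd12}}]\label{cd}
Let $I$ be a uniform subset of size $S$ and let $t\ge2\log K$. If $\mu(\Psi)\le1/(4t)$ and $\pi\bar B\le1/(16e^2t)$, then $\P(\|\Psi_I^\star\Psi_I-\I\|\ge1/2)\le216Ke^{-t}$.
\end{theorem}

\begin{lemma}\label{oracle}
We have
\[
\max_k\|\E U_k^o/s-\phi_k\|\le2\pi\bar B\,\eps(\Psi)+\te/K,\qquad\sqrt\pi\,\|\E U^o/s-\Phi\|\le3\pi\bar B+\te/K .
\]
\end{lemma}

\begin{proof}
Call $I$ good if $\|\Psi_I^\star\Psi_I-\I\|<1/2$. By (A1) and Theorem~\ref{cd} with $t=2L$, the support is good except with probability $e^{-L}$.

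Averaging over the signs gives $\E_\sigma(y\sigma_k)=\omega c(p(k))\phi_k$. Given $I$ with $k\in I$, the value $p(k)$ is uniform on $\{1,\ldots,S\}$. Therefore
\[
\E U_k^o=s\,(\phi_k-\Gamma_k\phi_k),\qquad\mbox{where}\quad\Gamma_k=\E\big[P(\Psi_I)-P(\psi_k)\,\big|\,k\in I\big].
\]
Let $Q_k=Q(\psi_k)$. For $k\in I$ we have $P(\Psi_I)-P(\psi_k)=P(\Psi_I)Q_k=Q_kP(\Psi_I)Q_k$. For good $I$ we have $P(\Psi_I)\preceq2\Psi_I\Psi_I^\star$. Since $Q_k\psi_k=0$ and $\P(j\in I\,|\,k\in I)\le\pi$ for $j\ne k$, it follows that
\[
0\preceq\Gamma_k\preceq2\pi\,Q_k\Psi\Psi^\star Q_k+\pi^{-1}e^{-L}\,\I .
\]
The first claim follows because $\Gamma_k\phi_k=\Gamma_k(\phi_k-\psi_k)$.

For the second claim let $V=\Phi-\Psi\diag(G_{kk})$, which has columns $Q_k\phi_k$, and let $F=\Psi^\star V$. Then $F$ has zero diagonal, its columns satisfy $\|F_k\|^2\le\bar B$, and $\pi\|F\|^2\le2\pi(B+\bar B)\bar B\le\bar B$. For unit vectors $u,v$,
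\[
\ip u{(\Phi-\E U^o/s)v}=\pi^{-1}\,\E\ip u{P(\Psi_I)V_Iv_I}.
\]
The inner product on the right is at most $\sqrt S$ in absolute value. For good $I$ it equals $\ip{\Psi_I^\star u}{(\Psi_I^\star\Psi_I)^{-1}F_{I,I}v_I}$, so it is at most $2\|\Psi_I^\star u\|\,\|F_{I,I}v_I\|$. Let $\pi_i\le\pi^i$ be the probability that $I$ contains $i$ given indices. Then $\E\|\Psi_I^\star u\|^2\le\pi\bar B$ and, as $F$ has zero diagonal,
\[
\E\|F_{I,I}v_I\|^2=\pi_3\|Fv\|^2+(\pi_2-\pi_3)\sum_kv_k^2\|F_k\|^2\le2\pi^2\bar B .
\]
By Cauchy--Schwarz, $\sqrt\pi\,\|\Phi-\E U^o/s\|\le2\sqrt2\,\pi\bar B+\sqrt Ke^{-L}$.
\end{proof}

\subsection{Concentration of the update}

\begin{theorem}[Matrix Bernstein, {\cite[Theorem 1.6]{tr12}}]\label{bern}
Let $Z$ be a random $d_1\times d_2$ matrix with $\|Z\|\le R$ and $\|\E ZZ^\star\|,\|\E Z^\star Z\|\le\Sigma$. Except with probability $(d_1+d_2)e^{-L}$, the mean of $N$ independent copies of $Z$ is within $\sqrt{2\Sigma L/N}+4RL/(3N)$ of $\E Z$ in operator norm.
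\end{theorem}

\begin{lemma}\label{conc}
Except with probability $\te K^{-6}$,
\[
\max_k\|\bar\psi_k-\E U_k\|\le s\te/8\qquad\mbox{and}\qquad\sqrt\pi\,\|\bar\Psi-\E U\|\le s\gamma\sqrt L\,\te/2 .
\]
\end{lemma}

\begin{proof}
Since $sK\le\sqrt S$, the choice of $N$ in \eqref{par} gives
\begin{equation}\label{Nuse}
\sqrt{\pi L/N}\le s\te/\sqrt{C_0}\qquad\mbox{and}\qquad\sqrt{S+B}\,L/N\le s\te/C_0 .
\end{equation}
We have $\E_\sigma\|y\|^2=1$, and $\one_{k\in T\setminus I}\le W_k$ on $\mathcal E_0$. So by \eqref{crude}, Lemma~\ref{proj} and $\delta L\le1$,
\[
\E\|U_k\|^2\le\pi+(2L+1)\E W_k+(B+1)\zeta\le C\pi .
\]
Theorem~\ref{bern} with $R=\sqrt{B+1}$ and \eqref{Nuse} give the first bound for large $C_0$.

As $a$ is orthogonal to $\psi_k$ for $k\in T$, we can write $U=Z+\Psi\diag(\ip{\psi_k}{U_k})$ with $Z=a\hat\sigma^\star$. By the first bound, the empirical mean of the second summand deviates from its expectation by at most $\sqrt{\bar B}\,s\te/8$. For $Z$ we have $\|Z\|\le\sqrt K$. For unit vectors $u,v$, Lemma~\ref{proj} and \eqref{WX} give
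\begin{align*}
\E\|Z^\star u\|^2=S\,\E\ip ua^2&\le2S\big(3\gamma^2L/S+13\beta^2\delta+4(B+1)\zeta\big)\le C\gamma^2L,\\
\E\|Zv\|^2\le(B+1)\,\E\ip{\hat\sigma}v^2&\le(B+1)\big(2\pi+104\pi\delta+S\zeta\big)\le C .
\end{align*}
By Theorem~\ref{bern},
\[
\sqrt\pi\,\|\bar\Psi-\E U\|\le C\gamma\sqrt L\sqrt{\pi L/N}+C\sqrt S\,L/N+\sqrt{\pi\bar B}\,s\te/8,
\]
and \eqref{Nuse} gives the second bound. The total failure probability is at most $(K(d+1)+d+K)e^{-L}\le\te K^{-6}$.
\end{proof}

\section{Proof of Theorem~\ref{bad}}\label{app:bad}

All estimates are for $K$ large in terms of $\eta$. The assumptions imply $m\le\lambda$. Set
\[
g=\lambda^{-2},\quad\alpha=(2m-1-\eta)g,\quad n=2\lfloor\lambda^5\rfloor,\quad b_1=\Big\lfloor\frac K{4m}\Big\rfloor,\quad b_2=\Big\lfloor\frac{b_1}{12n}\Big\rfloor .
\]

\noindent{\bf Step 1 -- The dictionary.}
Choose the following pairwise disjoint subsets of $\{1,\ldots,K\}$:
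\begin{itemize}
\item a reservoir of size $\lfloor K/2\rfloor$;
\item $b_1$ \emph{weak blocks} $\{j\}\cup A$ with $|A|=m-1$, one of which has $j=1$;
\item $b_2$ \emph{group blocks} $J\cup A$ with $|J|=n$ and $|A|=m$.
\end{itemize}
Assign to the weak blocks orthonormal vectors $f_j$ that are supported on the reservoir and have entries of size at most $3/\sqrt K$. Discrete cosine vectors will do. In each group $J$ choose signs $\epsilon_j$ that sum to zero. With $e_j$ the canonical basis vectors and $\one_A=\sum_{i\in A}e_i$, define
\begin{align*}
\psi_j&=\alpha e_j+g\one_A+\omega_1f_j&&\mbox{for a weak block }\{j\}\cup A,\\
\psi_j&=\omega_2\big(e_j-\tfrac1n\one_J\big)+\epsilon_jg\one_A+\tfrac1Ke_1&&\mbox{for }j\in J\mbox{ in a group block }J\cup A .
\end{align*}
Set $\psi_i=e_i$ for all other indices. The factors $\omega_1,\omega_2\in[0.9,1]$ normalise the atoms.

By inspection, the smallest diagonal entry of $\Psi$ is $\alpha$, and $\mu_1=g$. Two atoms of one group have inner product at most $1/n+mg^2+K^{-2}\le g$ in absolute value. For all other pairs it is at most $\max\{g,3/\sqrt K\}=g$. Splitting $\Psi$ according to the types of summands gives $\|\Psi\|\le3+g\sqrt{mn}\le2\lambda$. Finally, $\max_\ell|\ip{e_1}{\psi_\ell}|=\alpha$, so $d(\Phi,\Psi)=\sqrt{2-2\alpha}$. The essential property is that every group $J$ satisfies
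\begin{equation}\label{span}
\sum_{j\in J}\psi_j=\frac nK\,e_1 .
\end{equation}

\noindent{\bf Step 2 -- Typical signals.}
Rescale the signals such that $y=x\in\{0,\pm1\}^K$. Call a weak block active if $x_j\ne0$ and $x_i=-x_j$ for all $i\in A$. Call a group block active if $x$ is constant and non-zero on $A$. Let $Y_1$ and $Y_2$ count the active blocks of the two kinds. We claim that, except with probability $e^{-\lambda^2}$,
\begin{equation}\label{typ}
\max_j|\ip{f_j}x|<\frac{\eta g}3,\qquad\max_J\frac{|I\cap J|}n\le\frac{\eta g}4,\qquad Y_2\ge1,\qquad nY_2\le Y_1 .
\end{equation}
Suppose first that the $x_i$ are independent and take each of the values $\pm1$ with probability $\pi/2$. Since $\pi\le\lambda^{-7}$, the scalar Bernstein and Chernoff inequalities show that the first two bounds fail with probability at most $CKe^{-\eta^2\lambda^3/C}$. The blocks are active independently, each with probability $q=2(\pi/2)^m$, and $b_1q\ge b_2q\ge\lambda^4/C$. So, except with probability $Ce^{-\lambda^4/C}$, we have $Y_1\ge b_1q/2$ and $1\le Y_2\le6b_2q$. This implies the last two bounds.

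Our signal model is this independent model conditioned on $|I|=S$. That event has probability at least $1/(K+1)$, because $S$ is a mode of $|I|$. The claim follows.

\smallskip\noindent{\bf Step 3 -- Thresholding selects a whole group.}
Assume \eqref{typ}. Up to an error smaller than $\eta g/3$, the response $\ip{\psi_j}x$ equals
\[
\alpha x_j+g\sum_{i\in A}x_i\quad\mbox{for a weak atom},\qquad\omega_2x_j+\epsilon_jg\sum_{i\in A}x_i\quad\mbox{for a group atom}.
\]
For all other atoms it equals $x_j$. Let $T'=\{j:|\ip{\psi_j}x|\ge(m-\eta/2)g\}$. The group of each active group block is contained in $T'$. No other index outside $I$ belongs to $T'$, since its response is at most $(m-1+\eta/3)g$. The index $j$ of an active weak block lies in $I$ but not in $T'$, since $\alpha-(m-1)g=(m-\eta)g$. Hence
\[
|T'|\le S-Y_1+nY_2\le S,
\]
and so $T'\subseteq T$, however ties are broken. As $Y_2\ge1$, identity \eqref{span} shows that $e_1$ lies in the span of $\Psi_T$.

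\smallskip\noindent{\bf Step 4 -- No atom approaches $\phi_1$.}
Except with probability $Ne^{-\lambda^2}$, this holds for all $N$ signals. Every residual entering $\bar\psi_k$ is then orthogonal to both $e_1$ and $\psi_k$. The other terms of $\bar\psi_k$ are multiples of $\psi_k$. Consequently, for all $k$,
\[
|\ip{e_1}{\bar\psi_k}|=|\ip{e_1}{\psi_k}|\cdot|\ip{\psi_k}{\bar\psi_k}|\le\alpha\|\bar\psi_k\| .
\]
Thus $\max_k|\ip{\phi_1}{\psi_k^+}|\le\alpha$, and $d(\Phi,\Psi^+)\ge\sqrt{2-2\alpha}=d(\Phi,\Psi)$.\qed

\end{document}
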